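# Error-bars bound the cost of inference: Response variance and Gibbs sampling in sparse positive belief nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Allen, Singh, Greiner and Hooper showed that the delta-method variance of a belief net response can be computed at the cost of exact inference, which is exponential in the tree width. This paper shows that the *value* of this variance controls the cost of approximate inference, at any tree width. We consider nets with $n$ nodes, bounded in- and out-degree, and table entries bounded away from zero. For these nets, the logarithm of the Gibbs sampler's relaxation time equals, up to constant factors, the maximum over events of a harmonic sum of normalized variance terms.

Suppose a variance bound holds for the given evidence and all of its extensions. If every event has variance at most $K$ times the binomial variance, then approximate inference takes time $n^{O(K)}$. If single-variable queries have variance at most $\kappa/(m+1)$ at sample size $m$, it takes time $\exp(O(\sqrt{\kappa n}))$. A related bound holds whenever any learner can estimate all event responses accurately from few examples, uniformly over nearby parameters. The results allow soft evidence with bounded single-variable ratios. In that setting the first exponent has the right order for Gibbs sampling. Under the randomized Exponential Time Hypothesis, the second is optimal for all algorithms up to polylogarithmic factors.

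*Keywords:* Bayesian belief network; Variance; Error bars; Gibbs sampling; Sensitivity analysis

## 1. Introduction

A user of a belief net faces two obstacles. The response to a query may be hard to compute: even approximate inference is NP-hard [9]. The response may also be unreliable, since the parameters were estimated from a finite sample. Van Allen et al. [26] quantified the second obstacle with a first-order formula for the variance of a response. They evaluate it by bucket elimination, so their error-bars are available when the tree width is small.

This paper asks whether a net can give reliable responses and still be intractable. For sparse nets with no extreme probabilities, we show that reliability in a suitably uniform sense forces tractability.

Assume the degrees are bounded, the table entries are bounded away from zero, and each table row has effective sample size at most $m$. Each hypothesis below must hold for the given evidence *and for every extension of it*.

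- If the response $q$ for every event has variance at most $Kq(1-q)/(m+1)$, then Gibbs sampling converges in $n^{O(K)}$ steps.
- If every single-variable response has an error-bar of at most $\Lambda/\sqrt{m+1}$, computed without assuming that the rows are independent, then it converges in $n^{O(\Lambda)}$ steps.
- If every single-variable response has variance at most $\kappa/(m+1)$, then it converges in $\exp(O(\sqrt{\kappa n}))$ steps.
- If some learner, however slow, can estimate each event's response to within a small $\varepsilon$ from $m$ examples, for all parameters near the given ones, then Gibbs sampling converges in $n^{O(1+m\varepsilon^2)}$ steps.

These statements follow from one two-sided theorem, which expresses the logarithm of the sampler's relaxation time in terms of the variance formula of [26].

The main difficulty is that error-bars do not directly measure the correlations that slow a sampler. With no evidence, the normalized variance of every event is at most $q(1-q)$, even if all the variables are strongly correlated. We overcome this by *half-observing* a family. When a node's parents are observed, the uncertainty in its table measures how the query depends on the node. When the node is observed, the same uncertainty measures how the query depends on the parents. Together these two measurements determine the influence of the whole family, up to a constant factor.

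Section 2 fixes notation. Section 3 states the two-sided theorem, and Section 4 derives the bounds on inference. Section 5 examines their sharpness, and Section 6 discusses earlier work. Appendix A relaxes the out-degree assumption, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1. Belief nets and evidence

A belief net has variables $X_1,\dots,X_n$, where $n\ge2$ and each variable has a finite domain of at least two values. Node $i$ has parents $F_i$, and its *family* is $\{i\}\cup F_i$. Its conditional probability table (CPtable) has entries $\theta_i(y|f)$. The joint distribution is $P_\theta(x)=\prod_i\theta_i(x_i|x_{F_i})$.

**Definition 1.** Let $0<\gamma\le1/2$ and $d\ge1$. A *$(\gamma,d)$-instance* consists of:

1. a belief net whose in-degrees and out-degrees are at most $d$ and whose entries are at least $\gamma$;
2. an assignment $e_0$ to a proper subset of the variables;
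3. a fixed positive likelihood $w(x)$ such that $w(x)\ge\gamma w(x')$ whenever $x$ and $x'$ differ in one variable.

Its *target distribution* is $\mu(x)\propto P_\theta(x)\,w(x)\,\mathbf 1\{x\text{ agrees with }e_0\}$. A *refinement* is an assignment $e$ to a set of variables, possibly empty, with $\mu(e)>0$.

The evidence is *ordinary* if $w\equiv1$. A general $w$ is *soft evidence*, which can represent observations whose tables are known exactly.

Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma$ and $d$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. Unmarked expectations refer to $\mu$.

### 2.2. The variance of a response

We identify an event $h$ with its indicator. A query is *single-variable* if $h$ has the form $\{X_j=y\}$. The response under a refinement $e$ is $q=\mu(h|e)$. Its derivatives are given by the standard identity [11,26]

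$$
\partial_{i,y,f}\,q=\frac{\partial q}{\partial\theta_i(y|f)}=\frac{\operatorname{Cov}\big(h,\mathbf 1\{X_i=y,\,X_{F_i}=f\}\mid e\big)}{\theta_i(y|f)} .
$$

Suppose the rows are independent and Dirichlet distributed, with means $\theta$ and effective sample sizes $m_{i,f}$. The approximate variance of [26, Theorem 2] is

$$
\tilde\sigma^2=\sum_{i,f}\frac{v_{i,f}}{1+m_{i,f}},\qquad
v_{i,f}=\sum_y\theta_i(y|f)(\partial_{i,y,f}\,q)^2-\Big(\sum_y\theta_i(y|f)\,\partial_{i,y,f}\,q\Big)^2. \tag{1}
$$

Let $v_i(h|e)=\sum_f v_{i,f}$ be the contribution of table $i$, and let $v(h|e)=\sum_i v_i(h|e)$ be the *normalized variance*. If every $m_{i,f}\le m$, then $v\le(m+1)\tilde\sigma^2$. A bound on the error-bar therefore gives a bound on $v$.

It is convenient to use the *score vector* $S(x)$, with coordinates

$$
S_{i,y,f}(x)=\mathbf 1\{x_{F_i}=f\}\,\frac{\mathbf 1\{x_i=y\}-\theta_i(y|f)}{\sqrt{\theta_i(y|f)}} .
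$$

Let $S_i$ be the block belonging to table $i$. Direct substitution gives

$$
v_i(h|e)=\|\operatorname{Cov}(h,S_i\mid e)\|_2^2,\qquad \|S_i(x)\|_2^2\le1/\gamma . \tag{2}
$$

The first identity also holds row by row. Under $P_\theta$, scores of different rows are uncorrelated and $\operatorname{Cov}(S)\preceq I$. This is why $v\le q(1-q)$ when there is no evidence.

### 2.3. Gibbs sampling

A step of the Gibbs sampler [24] chooses one of the $n$ variables uniformly and redraws it from $\mu$, given all the others. Its Dirichlet form and relaxation time are

$$
\mathcal E(g)=\frac1n\sum_i\mathbb E\operatorname{Var}(g\mid X_{-i}),\qquad
\tau=\max_{\operatorname{Var}(g)>0}\frac{\operatorname{Var}(g)}{\mathcal E(g)} .
$$

Taking $g$ to depend on one variable shows that $\tau\ge n$. For an event $h$, a large ratio $\operatorname{Var}(h)/\mathcal E(h)$ means that the sampler rarely crosses between $h$ and its complement.

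We use two standard facts [19]. First, if $\tau_0$ is the largest such ratio over events, then Cheeger's inequality gives

$$
\tau_0\le\tau\le8\tau_0^2. \tag{3}
$$

Second, after $\tau\log(1/(\varepsilon\mu_{\min}))$ steps from any state consistent with $e_0$, the sampler is within $\varepsilon$ of $\mu$ in total variation. Here $\mu_{\min}\ge e^{-Cn}$ is the least positive value of $\mu$.

## 3. The relaxation time as a sum of variances

Draw $X$ from $\mu$ and reveal it gradually, with all of the following choices independent of $X$. Give each node an independent, uniformly random *type*: self, parents or family.

- **Opening.** Visit the nodes in random order. Opening node $i$ reveals $X_i$, or $X_{F_i}$, or both, according to its type. Let $e_s$ be the evidence after $s$ openings, and let $T_s$ be the set of opened nodes.
- **Closing.** After all nodes have been opened, visit them in a fresh random order. Closing node $i$ reveals $X_i$. Let $e'_s$ be the evidence when $s$ nodes remain to be closed, and let $T'_s$ consist of those remaining nodes whose type is parents.

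For an event $h$ with $0<\mu(h)<1$, define

$$
U_s=\mathbb E\operatorname{Var}(h|e_s),\qquad A_s=\mathbb E\sum_{i\in T_s}v_i(h|e_s),
$$

$$
W_s=\mathbb E\operatorname{Var}(h|e'_s),\qquad B_s=\mathbb E\sum_{i\in T'_s}v_i(h|e'_s).
$$

The expectations include the types and the orders. Thus $U_s$ and $W_s$ are averages of the binomial term $q(1-q)$, while $A_s$ and $B_s$ are averages of the variance contributed by at most $s$ tables. Set

$$
R(h)=\sum_{s=1}^n\frac1s\left(\frac{A_s}{U_s}+\frac{B_s}{W_s}\right). \tag{4}
$$

**Theorem 2.** *For every $(\gamma,d)$-instance and every event $h$ with $0<\mu(h)<1$, the denominators in Eq. (4) are positive and*

$$
R(h)\asymp1+\log\frac{\operatorname{Var}(h)}{\mathcal E(h)} .
$$

*Consequently*

$$
\log\tau\asymp\max_hR(h). \tag{5}
$$

*Moreover, the variance from all the tables together satisfies*

$$
\frac1n\sum_{s=1}^n\frac{\mathbb E\,v(h|e_s)}{\mathbb E\operatorname{Var}(h|e_s)}\le C\log\tau . \tag{6}
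$$

Hence Gibbs sampling converges in polynomial time on a family of $(\gamma,d)$-instances if and only if $\max_hR(h)=O(\log n)$. The correspondence holds event by event: the events that trap the sampler are those whose responses accumulate large relative variance as evidence arrives. The added evidence is typical, since it is drawn from $\mu$ itself.

## 4. Inference from small error-bars

### 4.1. Three measures of reliability

Let $K$, $\Lambda$ and $\kappa$ be the smallest numbers, each at least $1$, such that under every refinement $e$:

$$
\begin{aligned}
v(h|e)&\le K\,q(1-q)&&\text{for every event }h,\\
\textstyle\sum_{i,f}\sqrt{v_{i,f}}&\le\Lambda&&\text{for every single-variable query},\\
v(h|e)&\le\kappa&&\text{for every single-variable query}.
\end{aligned}
$$

The parameter $K$ compares Eq. (1) with the binomial variance discussed in [26, Section 5.5].

The parameter $\Lambda$ adds standard deviations instead of variances. This gives a first-order error-bar that remains valid when the rows are arbitrarily dependent. Up to constants, it is also the largest rate at which a response can change when all the entries are perturbed at once.

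The parameter $\kappa$ concerns the usual error-bars for the usual queries. It gives the weakest hypothesis, since $\kappa\le K$ and $\kappa\le\Lambda^2$.

**Theorem 3.** *Every $(\gamma,d)$-instance satisfies:*

*(a) $\tau\le n^{CK}$;*

*(b) $K\le C\Lambda$, and hence $\tau\le n^{C\Lambda}$;*

*(c) $\tau\le\exp(C\sqrt{\kappa n})$.*

By Eq. (2), $\kappa=O(n)$ always. So part (c) turns any sublinear bound on the single-variable variances into a subexponential algorithm.

Bounded parameters are compatible with large tree width. On any DAG of degree $d$ with ordinary evidence, Dobrushin's condition holds once the rows of each table are close enough to one another. Covariances are then summable [13], so all three parameters are bounded.

### 4.2. Arbitrary learners

The next result refers neither to a prior nor to the delta method.

**Theorem 4.** *There is an $\varepsilon_0=\varepsilon_0(\gamma,d)>0$ with the following property. Fix a $(\gamma,d)$-instance, an integer $m\ge1$, and $0<\varepsilon\le\varepsilon_0$. Suppose that for every refinement $e$ and event $h$ there is an estimator with this guarantee: for every parameter vector $\theta'$ with positive entries and $\|\theta'-\theta\|_2\le m^{-1/2}$, given $m$ independent complete examples from $P_{\theta'}$, it finds the response at $\theta'$ to within $\varepsilon$ with probability at least $2/3$. Then*

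$$
K\le C(1+m\varepsilon^2)\qquad\text{and}\qquad\tau\le n^{C(1+m\varepsilon^2)} .
$$

The estimator may depend on the query and may use unlimited time. Slow Gibbs sampling therefore implies an information-theoretic lower bound on the sample size needed for some query.

### 4.3. Computing the response and its variance

Suppose that $h$ and $w$ can be evaluated in polynomial time, and let $\bar\tau$ be a bound on $\tau$ from Theorem 3 or 4. Run independent Gibbs chains and average $h$, $S$ and $hS$ over their final states.

By Eq. (2), each $v_{i,f}$ is a fixed polynomial in a bounded number of these bounded expectations. Hoeffding's inequality therefore gives $q$ and all the $v_{i,f}$ to within $\varepsilon$, with probability $1-\delta$, in time

$$
\bar\tau\cdot\operatorname{poly}(n,1/\varepsilon,\log(1/\delta)).
$$

This approximates both outputs of the MEANVAR algorithm of [26], with no dependence on tree width. The reliability bound is a promise, which the procedure does not verify.

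## 5. Sharpness

The randomized Exponential Time Hypothesis (ETH), together with the sparsification lemma [15], says that no randomized algorithm decides 3SAT formulas of size $M$ in time $2^{o(M)}$. In this section, *approximate inference* means finding a single-variable response to within $n^{-2}$ with probability at least $2/3$.

**Theorem 5.** *There are constants $\gamma$, $d$ and $C'$ for which the following hold on $(\gamma,d)$-instances.*

*(a) For odd $n$ and even $j$ with $2\le j\le n^{1/3}$, there is an instance with soft evidence, $K\le8j+2$ and $\tau\ge n^{j/6}/8$.*

*(b) With polynomial-time computable soft evidence, approximate inference is NP-hard even when $\kappa=O(1)$. For each fixed $\alpha\in[0,1]$, randomized ETH excludes time $\exp(n^{(1+\alpha)/2}/\log^{C'}n)$ on such instances with $\kappa=O(n^\alpha)$.*

*(c) For each fixed $\alpha\in(0,1]$, randomized ETH excludes time $\exp(n^{\alpha}/\log^{C'}n)$ on instances with ordinary evidence and $K,\Lambda=O(n^\alpha)$.*

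So the square root in Theorem 3(c) cannot be improved in the generality in which it is stated.

The best known general criterion for rapid mixing is *spectral independence* [3]. For unbiased $\pm1$ variables, it requires the covariance matrix of the variables to have bounded norm, with an analogous bound under every refinement. Theorem 3(a) also covers instances that violate this condition by a polynomial factor.

**Proposition 6.** *There are arbitrarily large $(10^{-4},2)$-instances, with soft evidence and unbiased $\pm1$ variables, for which $K=O(1)$ but $\|\operatorname{Cov}(X)\|=\Omega(n^{1/3})$.*

## 6. Related work

Eq. (1) is due to Van Allen et al. [26]. Hooper et al. [14] improve the approximation by network doubling. Nakamura et al. [21] compute exact variances of marginal probabilities at bounded tree width. These papers use tractable inference to obtain a variance, whereas we use a bound on the variance to obtain tractable inference.

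Sensitivity analysis studies the same derivatives [6]. Pradhan et al. [25] found experimentally that some diagnostic nets tolerate large errors in their parameters. Theorem 3(b) shows that a uniform version of this insensitivity has a computational consequence.

There is strong evidence that no restriction on the structure alone can replace bounded tree width [17]. Dagum and Luby [10] restrict the parameters instead, but their running time can grow exponentially with the number of observed variables. Our bounds allow any number.

The closest technical work is on spectral independence and local-to-global arguments [1,3,8], and on localization schemes [7]. From it we take the idea of bounding $\tau$ by following a conditional variance while coordinates are revealed. That work assumes control of correlations between unobserved variables. The new steps here are the half-observed families and the revealing scheme built from them, which replace that assumption by Eq. (1) and give a comparison in both directions.

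Anari et al. [2] observed that a linear relaxation time implies spectral independence. The same argument applies to $K$, because $\mathcal E(u\cdot S)\le C/n$ for unit vectors $u$. So $K$ is bounded whenever $\tau=O(n)$ under every refinement. Where the results of [8] apply, they give a much better running time than ours.

Several results are related in spirit. Bilu and Linial [4] proposed that optimization instances which are stable under perturbation should be easy, and Lang et al. [18] pursued this for MAP inference. Montanari and Semerjian [20] bound relaxation times by static correlation lengths. Koehler et al. [16] relate isoperimetry to the statistical efficiency of score matching. Their result concerns a particular estimator, while Theorem 4 applies to every estimator of a response.

## 7. Conclusion

### Further extensions

Theorem 5(a), Theorem 5(b) and Proposition 6 use soft evidence. We have not determined whether bounded $\kappa$ gives polynomial-time inference when the evidence is ordinary. The constants in our exponents are large, and the proofs do not cover tables with zeros. We also do not know how to certify a bound on $K$ efficiently for a general net.

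### Contributions

For nets of bounded degree with entries bounded away from zero, the terms of the delta-method variance determine the logarithm of the Gibbs relaxation time, up to constant factors. Error-bars that stay small under all extensions of the evidence therefore give polynomial or subexponential approximate inference, according to the class of queries and the kind of error-bar. Conversely, whenever Gibbs sampling is very slow on such a net, some event query under extended evidence needs a large sample.

## Appendix A. Nets with unrestricted out-degree

If a reliability bound holds for all ordinary evidence, then the out-degree need not be bounded separately.

**Proposition 7.** *Suppose every entry of a belief net is at least $\gamma$, and $v(h|e)\le\kappa$ for every single-variable query and all ordinary evidence $e$. Then every node has at most $\kappa/\gamma^7$ children.*

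So for fixed $\gamma$, in-degree and $K$ (or $\Lambda$), Theorem 3 gives polynomial time on such nets. The exponent need no longer be linear in $K$.

**Proof.** Fix a node $i$, and assign all the other variables in topological order. For each value $y$ of $X_i$, maintain the weight $\pi(y)$, defined as $\theta_i(y|x_{F_i})$ times the entries of the children assigned so far. We keep the second largest weight at least $\gamma$ times the largest. This holds before any child is assigned.

At a child, let $y_1$ and $y_2$ have the largest and second largest weights. Choose a value of the child that is at least as probable under $y_2$ as under $y_1$, and let $\pi'$ be the new weights. If $y_1$ is still a maximizer, the invariant persists. Otherwise the new maximizer $y$ satisfies $\pi'(y)\le\pi(y_1)\le\pi'(y_1)/\gamma$, so it again persists.

Finally, query the most probable value of $X_i$. Since $X_i$ has at most $1/\gamma$ values, $q\ge\gamma$ and $1-q\ge\gamma^2$. For each child, consider the row that agrees with this value and with the evidence, and let $p\le1-\gamma$ be its observed entry. By Eq. (1), this row contributes $q^2(1-q)^2(1/p-1)\ge\gamma^7$. ∎

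## Appendix B. Proofs

Changing one variable affects at most $d+1$ tables and the factor $w$, and a variable has at most $1/\gamma$ values. So each value of an unobserved variable has probability at least $b=\gamma^{d+3}$ given all the other variables. By averaging, the same holds given any subset of them.

Put $\beta=b^{d+1}$. Under every refinement, the support of $\mu(\cdot|e)$ is a product set. By the chain rule, each possible assignment to at most $d+1$ variables has probability at least $\beta$.

For a fixed event $h$, define the *influence* of family $i$ by

$$
I_i(e)=\operatorname{Var}\big(\mathbb E[h\mid X_i,X_{F_i},e]\ \big|\ e\big)\le\operatorname{Var}(h|e).
$$

**Lemma 8.** *For every refinement $e$, $v_i(h|e)\le I_i(e)/\gamma$. If $e$ fixes $X_i$, or fixes all of $X_{F_i}$, then also $v_i(h|e)\ge\gamma\beta\,I_i(e)$.*

**Proof.** In Eq. (2) we may replace $h$ by its conditional expectation given the family. The upper bound then follows from the Cauchy–Schwarz inequality.

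For the lower bound, put $D_{y,f}=\operatorname{Cov}(h,\mathbf 1\{X_i=y,X_{F_i}=f\}\mid e)$. Summing over the possible assignments to the family,

$$
I_i(e)=\sum_{y,f}\frac{D_{y,f}^2}{\mu(y,f|e)}\le\frac1\beta\sum_{y,f}D_{y,f}^2 .
$$

Eq. (1) reads

$$
v_{i,f}=\sum_y\frac{D_{y,f}^2}{\theta_i(y|f)}-\Big(\sum_yD_{y,f}\Big)^2 .
$$

If the parents are fixed, then $\sum_yD_{y,f}=0$, so $v_{i,f}\ge\sum_yD_{y,f}^2$. If $X_i$ is fixed to $y$, then only $D_{y,f}$ can be nonzero in row $f$. In that case $v_{i,f}=D_{y,f}^2(1/\theta_i(y|f)-1)\ge\gamma D_{y,f}^2$. ∎

**Lemma 9.** *Let $Y$ and $Z$ be disjoint sets of variables, with at most $d+1$ variables in total. Under every refinement, every function $g$ satisfies*

$$
\operatorname{Var}(g)\le\frac3\beta\big(\mathbb E\operatorname{Var}(g|Y)+\mathbb E\operatorname{Var}(g|Z)\big).
$$

**Proof.** Let $g_Y=\mathbb E[g|Y]$ and $g_Z=\mathbb E[g|Z]$, and let $\Delta$ be the sum in parentheses. Then $\mathbb E(g_Y-g_Z)^2\le2\Delta$.

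The joint law of $(Y,Z)$ is at least $\beta$ times the product of its marginals. Under that product, the mean of $(g_Y-g_Z)^2$ is at least $\operatorname{Var}(g_Y)$. Hence $\operatorname{Var}(g_Y)\le2\Delta/\beta$, and

$$
\operatorname{Var}(g)=\mathbb E\operatorname{Var}(g|Y)+\operatorname{Var}(g_Y)\le3\Delta/\beta .\qquad∎
$$

**Proof of Theorem 2.** The expected conditional variance decreases as evidence is revealed:

$$
\operatorname{Var}(h)=U_0\ge\dots\ge U_n=W_n\ge\dots\ge W_1\ge W_0=0 .
$$

*The last step.* When only node $i$ remains to be closed, all the other variables are known. The process has not revealed $X_i$ exactly when $i$ has type parents and each of its children has type self. If $i$ has $d_i$ children, this has probability $3^{-1-d_i}$. Thus

$$
W_1=\frac1n\sum_i3^{-1-d_i}\,\mathbb E\operatorname{Var}(h|X_{-i})\asymp\mathcal E(h). \tag{B.1}
$$

This is positive, because $h$ is not constant on the support of $\mu$, which is a product set. So the denominators in Eq. (4) are positive.

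*Opening.* Let $i$ be the $s$th node opened, and put $J_s=\mathbb E\,I_i(e_{s-1})$. The type of $i$ is independent of $i$ and $e_{s-1}$. Opening $i$ reveals at most its family, and reveals the whole family with probability $1/3$. The law of total variance gives

$$
J_s/3\le U_{s-1}-U_s\le J_s .
$$

Apply Lemma 9 under $e_{s-1}$, with $Y=X_i$, $Z=X_{F_i}$ and $g=\mathbb E[h\mid X_i,X_{F_i},e_{s-1}]$. The left side is $I_i(e_{s-1})$. The two terms on the right are the expected influences of family $i$ after openings of type self and type parents. Each type has probability $1/3$, and revealing part of the family cannot increase its expected influence. Therefore

$$
\beta J_s/9\le\mathbb E\,I_i(e_s)\le J_s .
$$

After the opening, $X_i$ or $X_{F_i}$ is fixed, so Lemma 8 gives $v_i(h|e_s)\asymp I_i(e_s)$. Given $T_s$, the types and $X$, the node $i$ is uniform in $T_s$, and $e_s$ does not depend on which node came last. Hence $\mathbb E\,v_i(h|e_s)=A_s/s$. Combining these facts,

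$$
U_{s-1}-U_s\asymp J_s\asymp A_s/s . \tag{B.2}
$$

Lemma 8 also gives $A_s/(sU_s)\le1/\gamma$. Since $\log(1+x)$ is comparable to $x$ on bounded intervals of $x\ge0$,

$$
\log\frac{U_{s-1}}{U_s}\asymp\frac{A_s}{sU_s}. \tag{B.3}
$$

*Closing.* Suppose $s$ nodes remain. Closing a node outside $T'_s$ reveals nothing new. Closing a node in $T'_s$ completes its family, since its parents are already known. By Lemma 8,

$$
W_s-W_{s-1}=\frac1s\,\mathbb E\sum_{i\in T'_s}I_i(e'_s)\asymp\frac{B_s}s . \tag{B.4}
$$

For $s\ge2$, apply Lemma 9 under $e'_s$ to $g=h$ and two distinct remaining variables chosen uniformly. This gives $W_s\le(6/\beta)W_{s-1}$. The ratio $W_s/W_{s-1}$ is thus bounded, and

$$
\log\frac{W_s}{W_{s-1}}\asymp\frac{W_s-W_{s-1}}{W_s}\asymp\frac{B_s}{sW_s}. \tag{B.5}
$$

For $s=1$, Eq. (B.4) gives $B_1/W_1\asymp1$.

*Summing.* Add Eq. (B.3) for $1\le s\le n$, Eq. (B.5) for $2\le s\le n$, and the term $B_1/W_1$. The logarithms telescope, giving

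$$
R(h)\asymp1+\log\frac{\operatorname{Var}(h)}{W_1}.
$$

The first claim follows from Eq. (B.1) and $\mathcal E(h)\le\operatorname{Var}(h)$. Eq. (5) then follows from Eq. (3) and $\tau\ge2$.

For Eq. (6), write $\rho_s=A_s/(sU_s)$ and $\rho_{n+1}=0$. The opened tables contribute $A_s\le n\rho_sU_s$ to $\mathbb E\,v(h|e_s)$. For $s<n$, Lemma 8 and Eq. (B.2) show that the other tables contribute at most $(n-s)J_{s+1}/\gamma\le Cn\rho_{s+1}U_s$. So the left side of Eq. (6) is at most $C\sum_s\rho_s\le CR(h)\le C\log\tau$. ∎

**Proof of Theorem 3.** (a) We have $A_s\le KU_s$ and $B_s\le KW_s$. So $R(h)\le2K(1+\log n)$, and Eq. (5) applies.

For (b) and (c), fix a refinement $e$ and let $\Gamma=\operatorname{Cov}(S|e)$. For a set $T$ of nodes, let $\Gamma_T$ be the principal submatrix indexed by their tables. By Eq. (2) and Cauchy–Schwarz,

$$
\sum_{i\in T}v_i(h|e)\le\|\Gamma_T\|\operatorname{Var}(h|e). \tag{B.6}
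$$

We bound the rows of $\Gamma$ using single-variable queries. For an event $g$ with $\mu(g|e)>0$, write

$$
G(g|e)=\operatorname{Cov}(g,S\mid e)=\mu(g|e)\big(\mathbb E[S|g,e]-\mathbb E[S|e]\big).
$$

If $g$ is single-variable, then $\|G(g|e)\|_2\le\sqrt\kappa$. Also $\|G(g|e)\|_1\le\Lambda/\sqrt\gamma$, since each CPtable row has at most $1/\gamma$ entries.

Now let $y=(y_1,\dots,y_\ell)$ be a possible assignment to a family. Telescoping the conditional means gives

$$
G(y|e)=\sum_{j=1}^{\ell}\frac{\mu(y|e)}{\mu(y_j|e,y_{<j})}\,G(y_j|e,y_{<j}).
$$

The coefficients lie in $[0,1]$, and each $(e,y_{<j})$ is a refinement. Every coordinate of $S$ is a linear combination of at most $C$ indicators of family assignments, with coefficients at most $C$ in absolute value. Hence every row of $\Gamma$ has $\ell_1$ norm at most $C\Lambda$ and $\ell_2$ norm at most $C\sqrt\kappa$.

(b) The norm of a symmetric matrix is at most its largest absolute row sum. So $\|\Gamma\|\le C\Lambda$, and Eq. (B.6) gives $K\le C\Lambda$.

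(c) If $|T|\le s$, then $\Gamma_T$ has at most $Cs$ rows, so its Frobenius norm is at most $C\sqrt{\kappa s}$. By Eq. (B.6), both $A_s/U_s$ and $B_s/W_s$ are at most $C\sqrt{\kappa s}$. Therefore

$$
R(h)\le C\sum_{s=1}^n\sqrt{\kappa/s}\le C\sqrt{\kappa n}.\qquad∎
$$

**Proof of Theorem 4.** Let $K_*$ be the maximum of $\|\operatorname{Cov}(S|e)\|$ over refinements. By Eq. (B.6), $K\le\max(1,K_*)$, so we may assume $K_*\ge1$. Choose a refinement $e$ and a unit vector $u$ that attain $K_*$. Work under $\mu(\cdot|e)$, and put

$$
Z=\frac{u\cdot S-\mathbb E[u\cdot S]}{\sqrt{K_*}} .
$$

Then $Z$ has mean $0$ and variance $1$. By maximality, its variance is at most $1$ under every further refinement.

*Step 1: $Z$ has exponential tails.* We use the classical John–Nirenberg stopping argument. Reveal the variables one at a time, and let $M_j$ be the conditional mean of $Z$ after $j$ of them. Each increment has conditional second moment at most $1$, and each possible outcome has probability at least $b$. So every increment is at most $b^{-1/2}$ in absolute value.

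By Kolmogorov's maximal inequality, after any stopping time the martingale moves by $2$ or more with conditional probability at most $1/4$. Restart after each such move. Each completed move has size at most $2+b^{-1/2}$, so

$$
\Pr\big(|Z|>\ell(2+b^{-1/2})\big)\le4^{-\ell}\qquad(\ell=1,2,\dots).
$$

Thus $\mathbb E\exp(c|Z|)\le C$. In particular $\mathbb EZ^4\le C$, and Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^4)^{-1/2}\ge c$. The event $h=\{Z>0\}$ therefore satisfies $\mathbb E[hZ]=\frac12\mathbb E|Z|\ge c$.

*Step 2: a nearby net.* Put $\phi_i=u_i\cdot S_i$. This function of the family has mean zero under each row of table $i$, and $|\phi_i|\le\|u_i\|_2/\sqrt\gamma$. For $0<t\le\sqrt\gamma/2$, let $\eta=t/\sqrt{K_*}$ and define

$$
\theta'_i(y|f)=\theta_i(y|f)\big(1+\eta\,\phi_i(y,f)\big).
$$

These are positive CPtables. Since $\sum_{y,f}\theta_i(y|f)\phi_i(y,f)^2\le\|u_i\|_2^2$, we have $\|\theta'-\theta\|_2\le\eta$. Using $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,

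$$
\log\frac{P_{\theta'}}{P_\theta}=\eta\,u\cdot S+r,\qquad|r|\le\frac{\eta^2}\gamma\le\frac{t^2}\gamma .
$$

The score has mean zero under $P_\theta$, so $\mathrm{KL}(P_\theta\|P_{\theta'})\le\eta^2/\gamma$.

Let $q$ and $q'$ be the responses to $(h,e)$ at $\theta$ and $\theta'$. By Step 1, for $t$ below a constant $t_0(\gamma,d)$,

$$
q'-q=\frac{\mathbb E[(h-q)\exp(tZ+r)]}{\mathbb E\exp(tZ+r)}=\frac{t\,\mathbb E[hZ]+O(t^2)}{1+O(t^2)}\ge c_1t ,
$$

where $c_1=c_1(\gamma,d)>0$.

*Step 3: two-point testing.* Take $\varepsilon_0=c_1t_0/3$ and $t=3\varepsilon/c_1$, so that $q'-q\ge3\varepsilon$. Suppose $K_*>Cm\varepsilon^2$ for a large enough $C$. Then $\eta\le m^{-1/2}$ and $m\eta^2/\gamma<2/9$.

By Pinsker's inequality, the laws of the sample under $\theta$ and $\theta'$ are at total variation distance less than $1/3$. But the estimator lies within $\varepsilon$ of $q$ with probability at least $2/3$ under $\theta$, and with probability at most $1/3$ under $\theta'$. This is a contradiction. Hence $K_*\le Cm\varepsilon^2$, and Theorem 3(a) completes the proof. ∎

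**Comment #1: Which events matter.** When $K_*\ge1$, the event in Step 1 has $v(h|e)\ge cK_*$. So, up to a constant factor, it suffices in the definition of $K$ to consider events which state that a sum of functions of single families exceeds a threshold.

**Proof of Theorem 5.** In (a) and (b) the net has no arcs, and its variables are uniform on $\{-1,1\}$. Then $v_i(h|e)=\operatorname{Cov}(h,X_i|e)^2$. Write $\mathbb E_0$ for the uniform average over the unobserved variables.

(a) Let $t=\sum_ix_i$ and $w=(1+t^2/j^2)^{j/2}$. The derivative of $\log w$ in $t$ is at most $1/2$ in absolute value, so $w$ is admissible for $\gamma\le1/3$.

Under any refinement, $w$ is a positive polynomial of degree at most $j$. Such a polynomial satisfies $(\mathbb E_0w^2)^{1/2}\le\exp(j)\,\mathbb E_0w$ [22, Theorem 9.22]. For a unit vector $u$ supported on the unobserved variables, the sub-Gaussian bound gives $\mathbb E_0\exp((u\cdot X)^2/4)\le\sqrt2$. By the Jensen and Cauchy–Schwarz inequalities,

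$$
\exp\Big(\tfrac18\mathbb E[(u\cdot X)^2\mid e]\Big)\le\frac{\mathbb E_0\big[w\exp((u\cdot X)^2/8)\big]}{\mathbb E_0w}\le2^{1/4}\exp(j).
$$

So $\|\operatorname{Cov}(X|e)\|\le8j+2$, and hence $K\le8j+2$.

The event $h=\{t>0\}$ has probability $1/2$, and the sampler can leave it only from $t=1$, where $w\le2$. Jensen's inequality gives $\mathbb E_0w\ge(1+n/j^2)^{j/2}\ge n^{j/6}$. Thus $\mathcal E(h)\le\mu(t=1)\le2n^{-j/6}$, and $\tau\ge n^{j/6}/8$.

(b) We use the quasi-linear PCP theorem [12] with bounded occurrences [23]. There are constants $\xi>0$ and $D$, and a polynomial-time map from 3SAT formulas of size $M$ to 3CNF formulas with $N\le M\log^{O(1)}M$ variables, each occurring in at most $D$ clauses. Satisfiable formulas map to satisfiable formulas. If the input is unsatisfiable, every assignment to the output violates at least $\xi N$ clauses.

For $p\in[0,1]^N$, let $\Psi(p)$ be the expected number of violated clauses when the formula's variables are independently true with probabilities $p$. Fix a $C^2$ piecewise polynomial $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$.

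For $1\le L\le N$, take $n=NL$ variables in $N$ blocks of size $L$. Let $z_k$ be the sum of block $k$ divided by $\sqrt L$, and set

$$
w=64^{-\Psi(\varphi(z_1),\dots,\varphi(z_N))/\xi}.
$$

By the Paley–Zygmund inequality and symmetry, each of the events $z_k\ge1/2$ and $z_k\le-1/2$ has uniform probability at least $1/16$. Hence

$$
\mathbb E_0w\ge16^{-N}\ \text{ in the satisfiable case},\qquad\mathbb E_0w\le64^{-N}\ \text{ otherwise}. \tag{B.7}
$$

Since occurrences are bounded, $\log w$ has bounded first and second partial derivatives in $z$. So its first differences in $x$ are $O(L^{-1/2})$, and its mixed second differences are $O(L^{-1})$. In particular, $w$ is admissible for a constant $\gamma$.

Fix a refinement and two distinct unobserved variables $X_i$ and $X_j$. Given all the other variables, their law is proportional to

$$
\exp(\lambda_1x_i+\lambda_2x_j+\lambda_3x_ix_j),\qquad\lambda_1,\lambda_2=O(L^{-1/2}),\quad\lambda_3=O(L^{-1}).
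$$

Their conditional means are $O(|\lambda_1|+|\lambda_2|)$, and their conditional covariance is $O(|\lambda_3|)$. The law of total covariance gives $\operatorname{Cov}(X_i,X_j|e)=O(1/L)$. Therefore

$$
\kappa=O(1+n/L^2)=O(N/L).
$$

With $L=\lceil N^{(1-\alpha)/(1+\alpha)}\rceil$, we get $\kappa=O(n^\alpha)$ and $N=\Theta(n^{(1+\alpha)/2})$.

Finally, $\mathbb E_0w=2^{-n}w(1,\dots,1)/\mu(1,\dots,1)$. The denominator is a product of $n$ single-variable responses, each at least $b$. Each is a response in a refined instance, which satisfies the same bound on $\kappa$. For large $n$, approximating these responses to within $n^{-2}$ determines $\mathbb E_0w$ to within a factor of $2$. By Eq. (B.7), this decides the formula.

With $\alpha=0$ this proves NP-hardness. If $C'$ is large enough, the stated running time, with $O(\log n)$ repetitions of each call, would decide 3SAT in time $2^{o(M)}$.

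(c) Take $L=1$. Then $w$ is a product of one factor per clause. Replace each factor by an observed binary leaf whose parents are the clause's variables. Its observed value has probability $1/2$ if the clause is satisfied, and $64^{-1/\xi}/2$ otherwise. The evidence is now ordinary, the degrees are bounded, and there are $O(N)$ nodes.

Add isolated nodes until $n=\Theta(N^{1/\alpha})$. Any single-variable query receives contributions from only $O(N)$ rows, each bounded by a constant. So $\Lambda=O(n^\alpha)$, and $K=O(n^\alpha)$ by Theorem 3(b). The reduction in (b) now applies. ∎

**Comment #2: Refinements are needed.** In construction (b), replace each variable by the product of three new uniform variables. Under $\mu$ the new variables are unbiased and pairwise independent. So $v\le q(1-q)$ for every event, as long as no evidence is added.

Sampling from $\mu$ is nevertheless NP-hard. The event $\Psi<\xi N$ has probability at least $1-4^{-N}$ in the satisfiable case, and probability $0$ otherwise. Thus the hypothesis of Theorem 3(a) cannot be restricted to the given evidence.

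**Proof of Proposition 6.** Take a complete binary tree of depth $H$, with arcs directed away from a uniform root. Each child copies its parent with probability $0.9$. Put $a_i=0.8^{\,\mathrm{depth}(i)}$ and $Q=\sum_ia_i^2$. Then

$$
Q\ge1.28^H\ge(n/2)^{1/3},\qquad\sum_ia_i^4<6 .
$$

Let $\mu$ be the marginal law of $X$ under the joint density proportional to

$$
\exp\big(-(1+Q)z^2/2+z\,a\cdot x\big),\qquad z\in[-1,1].
$$

Take $w=\mu/P_\theta$ and no other evidence. One flip changes $\mu$ by a factor of at most $\exp(2)$, and $P_\theta$ by a factor of at most $9^3$. So this is a $(10^{-4},2)$-instance. The variables are unbiased by symmetry.

Fix a refinement $e$. Given $z$, the variables are independent. Their means $r_i(z)$ equal $\tanh(a_iz)$ for unobserved variables and $\pm1$ for observed ones. In both cases $r_i'=a_i(1-r_i^2)$. The density of $z$ given $e$ is proportional to $\exp(-\Phi(z))$, where

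$$
\Phi''=1+Q-\sum_ia_i^2(1-r_i^2)=1+\sum_ia_i^2r_i^2 .
$$

Let $p$ denote the parent of $i$. For a unit vector $u$, the function $u\cdot S$ is a linear combination of $X_{\rm root}$ and the functions $X_i-0.8X_p$ and $X_iX_p-0.8$. The squares of its coefficients sum to at most $C$. Each variable occurs in a bounded number of terms, so $\operatorname{Var}(u\cdot S\mid z,e)\le C$.

Let $g(z)=\mathbb E[u\cdot S\mid z,e]$. Since $a_i=0.8a_p$,

$$
|(r_i-0.8r_p)'|=a_i|r_p^2-r_i^2|\le a_i|r_i|+a_p|r_p|,
$$

$$
|(r_ir_p)'|\le1.25\,(a_i|r_i|+a_p|r_p|).
$$

Also $|r'_{\rm root}|\le1$. By Cauchy–Schwarz, $g'^2\le C\Phi''$. The Brascamp–Lieb inequality [5] states that $\operatorname{Var}(g)\le\mathbb E[g'^2/\Phi'']$ for a density proportional to $\exp(-\Phi)$ on an interval with $\Phi''>0$. So $\operatorname{Var}(g)\le C$. Hence $\|\operatorname{Cov}(S|e)\|\le C$, and $K=O(1)$ by Eq. (B.6).

With no refinement, $\Phi$ is even and $1\le\Phi''\le1+\sum_ia_i^4<7$. So the density of $z$ is bounded below on $[-1,1]$. Moreover,

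$$
|\mathbb E[a\cdot X\mid z]|=\sum_ia_i\tanh(a_i|z|)\ge Q|z|\tanh1 .
$$

Therefore $\operatorname{Var}(a\cdot X)\ge cQ^2$. Since $\|a\|_2^2=Q$, we obtain $\|\operatorname{Cov}(X)\|\ge cQ=\Omega(n^{1/3})$. ∎
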